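\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof that Gradient Methods Converge\\ to Non-Robust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vardi, Yehudai and Shamir proved that on nearly orthogonal data, one small perturbation (up to sign) flips all training predictions of every depth-$2$ ReLU network that is a KKT point of the max-margin problem. We give a self-contained proof of about a page, under the same assumptions and with a smaller constant. The longest step of the original argument, which places every example exactly on the margin, turns out to be unnecessary. Without it, the proof also covers random datasets of size nearly linear in the dimension.
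\end{abstract}

\section{Introduction}

Trained neural networks can often be fooled by tiny changes to their inputs \citep{szegedy}. \citet{vys} showed that the training method itself can be responsible. For $m$ nearly orthogonal inputs of norm $\sqrt d$ with balanced labels, some depth-$2$ ReLU network fits the data and resists perturbations of size $\Omega(\sqrt d)$. Yet every KKT point of the max-margin problem, and hence every network that gradient flow converges to in direction while driving the loss to zero, is fooled by a perturbation of size $\co(\sqrt{d/m})$ along $\bu=\sum_i y_i\bx_i$.

Their proof consists of nine lemmas. It shows that moving a positive example along $-\bu$ lowers the output by at least $2$. To deduce that the sign changes, it needs an upper bound on the unperturbed output, and so it first proves that all examples attain margin exactly $1$ (their Lemma~C.1). This is the hardest step. It argues by contradiction, selects an example with an extremal sum of KKT coefficients, and estimates the network at that example separately for each possible label.

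In this work, we show that no such upper bound is needed. If a positive example has a nonzero KKT multiplier, then its output is $1$ by complementary slackness. If its multiplier is zero, then the weights are built from the other examples only, so every neuron is close to its kink at this example. The perturbation then \emph{switches off all the positive neurons}, and the unperturbed output is irrelevant. We also obtain the required lower bound on the KKT coefficients (their Lemma~C.2) in one line, by adding up the margin constraints of one class. What remains is three elementary inequalities for a single neuron.

The rest of the argument is due to \citet{vys}: the direction $\bu$, the expansion of the weights, the monotonicity of each neuron along $\bu$, and the use of a first portion of the perturbation to activate the negative neurons (their Lemmas~C.3, C.4 and~C.6). Among later works, the closest is \citet{frei}, who used the KKT conditions to prove non-robustness on test points for clustered data, by controlling the coefficients cluster by cluster. In related settings, \citet{min} conjectured that the neurons learn averages of the cluster centers, and \citet{li} proved such a statement for gradient descent with small initialization. These works address different statements by longer arguments, and we do not use their results.

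\section{Preliminaries}

\paragraph{Notations.}
We write $[m]=\{1,\ldots,m\}$, and $\norm{\cdot}$ is the Euclidean norm. Given a dataset $\{(\bx_i,y_i)\}_{i=1}^m\subseteq\reals^d\times\{-1,1\}$, we set
\[
I:=[m]~,\qquad I^\pm:=\{i\in I: y_i=\pm1\}~,\qquad p:=\max_{i\neq l}|\bx_i^\top\bx_l|~,\qquad \bu:=\sum_{i\in I}y_i\bx_i~.
\]
For $c>0$, the labels are \emph{$c$-balanced} if $|I^+|,|I^-|\geq cm$. This forces $c\leq\frac12$.

\paragraph{Neural networks.}
A depth-$2$ ReLU network of width $k$ is a function
\[
\cn_\btheta(\bx)=\sum_{j\in[k]}v_j\,\sigma(\bw_j^\top\bx+b_j)~,\qquad \sigma(t)=\max\{0,t\}~,
\]
where $\btheta$ collects all $\bw_j\in\reals^d$ and $b_j,v_j\in\reals$. The \emph{positive neurons} are $J^+:=\{j:v_j\geq0\}$, and the \emph{negative neurons} are $J^-:=\{j:v_j<0\}$.

\paragraph{Gradient flow and the KKT conditions.}
When gradient flow drives the exponential or the logistic loss of such a network to zero, it converges in direction to a KKT point of
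\begin{equation}\label{eq:problem}
\min_\btheta\ \tfrac12\norm{\btheta}^2\qquad\text{s.t.}\qquad y_i\cn_\btheta(\bx_i)\geq1\quad\text{for all } i\in I
\end{equation}
\citep{lyu,ji}. This fact motivates the theorem, but plays no part in its proof.

A \emph{KKT point} is a feasible $\btheta$ with multipliers $\lambda_i\geq0$, such that $y_i\cn_\btheta(\bx_i)=1$ whenever $\lambda_i>0$, and $\btheta\in\sum_i\lambda_iy_i\,\partial^\circ_\btheta\cn_\btheta(\bx_i)$, where $\partial^\circ$ is the Clarke subdifferential. By the chain rule, the last condition gives
\begin{equation}\label{eq:kkt}
(\bw_j,b_j)=v_j\sum_{l\in I}\lambda_l\sigma'_{l,j}\,y_l\,(\bx_l,1)\qquad\text{for all } j\in[k]~,
\end{equation}
where $\sigma'_{l,j}\in[0,1]$ is a subgradient of $\sigma$ at $\bw_j^\top\bx_l+b_j$. In particular, $\sigma'_{l,j}=0$ if $\bw_j^\top\bx_l+b_j<0$.

\section{KKT points are non-robust}

The following is Theorem~4.1 of \citet{vys}, with the constant made explicit. Their proof gives $18\sqrt2$ in place of $5$.

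\begin{theorem}\label{thm:main}
Let $\{(\bx_i,y_i)\}_{i=1}^m\subseteq(\sqrt d\cdot\bbs^{d-1})\times\{-1,1\}$ have $c$-balanced labels, and suppose that $m\leq\frac{d+1}{3(p+1)}$. Put $\bz=\eta\bu$ with $\eta=\frac{1}{2m}+\frac{4}{cm}$. Then $\norm{\bz}\leq5\sqrt{\frac{d}{c^2m}}$, and every KKT point $\btheta$ of Problem~(\ref{eq:problem}), of any width, satisfies
\begin{equation}\label{eq:flip}
\cn_\btheta(\bx_i-\bz)\leq-1\ \text{ for all } i\in I^+~,\qquad \cn_\btheta(\bx_i+\bz)\geq1\ \text{ for all } i\in I^-~.
\end{equation}
\end{theorem}

Their Corollary~4.1, whose assumptions and conclusion concern only the examples on the margin, follows at once. Indeed, the other examples have zero multipliers, so $\btheta$ remains a KKT point when they are deleted.

For uniformly random inputs, the assumption on $m$ confines Theorem~\ref{thm:main} to $m=\tilde\co(\sqrt d)$. \citet{vys} conjectured, with experimental support, that this assumption can be weakened considerably. Our proof gives a step in that direction, at the cost of one standard tail bound (see Appendix~\ref{app:random}).

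\begin{theorem}\label{thm:random}
Let $d\geq2$ and $m\leq\frac{d}{24\ln d}$. Fix $c$-balanced labels, and draw $\bx_1,\ldots,\bx_m$ independently and uniformly from $\sqrt d\cdot\bbs^{d-1}$. With probability at least $1-\frac1d$, there is $\bz=\eta\bu$ with $\eta>0$ and
\[
\norm{\bz}=\co\left(\frac1c\left(\sqrt{d/m}+\sqrt{m\ln d}\right)\right)~,
\]
such that every KKT point of Problem~(\ref{eq:problem}) satisfies \eqref{eq:flip}.
\end{theorem}

For constant $c$, this bound is $o(\sqrt d)$ whenever $m\to\infty$ and $m=o(d/\ln d)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The perturbation is small}\label{sec:data}

Let $\gamma=\frac23(d+1)$, $q=\frac{d+1}{3m}$ and $R=\frac43(d+1)$. Since $m(p+1)\leq\frac{d+1}{3}$, every $l\in I$ satisfies
\begin{equation}\label{eq:data}
y_l\bx_l^\top\bu\geq\gamma~,\qquad \max_{i\neq l}|\bx_l^\top\bx_i+1|\leq q~,\qquad \sum_{i\in I}|\bx_l^\top\bx_i+1|\leq R~.
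\end{equation}
Indeed, the first quantity is at least $d-mp\geq d+1-m(p+1)$, the second is at most $p+1$, and the third is at most $d+1+m(p+1)$. Our choice of $\eta$ can be written as
\begin{equation}\label{eq:eta}
\eta\gamma=q+\frac{2R}{cm}~.
\end{equation}
We have $\norm{\bu}^2\leq m(d+mp)\leq\frac43md$, and $c\leq\frac12$ gives $\eta\leq\frac{17}{4cm}$. Hence $\norm{\bz}\leq5\sqrt{d/(c^2m)}$.

It remains to prove \eqref{eq:flip}. From here on, all that we use about the dataset and $\eta$ is \eqref{eq:data}, \eqref{eq:eta} and the balance of the labels. Negating all $y_l$ and all $v_j$ preserves these properties and the KKT conditions, negates $\cn_\btheta$ and $\bz$, and swaps $I^+$ with $I^-$. Thus, it is enough to treat the positive examples.

\subsection{Three inequalities for a single neuron}

Let $g_j(\bx):=v_j(\bw_j^\top\bx+b_j)$. Then $\cn_\btheta=\cn^++\cn^-$, where
\[
\cn^+:=\sum_{j\in J^+}\max\{g_j,0\}\geq0~,\qquad \cn^-:=\sum_{j\in J^-}\min\{g_j,0\}\leq0~.
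\]
Put $a_{l,j}:=v_j^2\lambda_l\sigma'_{l,j}\geq0$ and $A_j:=\sum_{l\in I}a_{l,j}$. By \eqref{eq:kkt},
\[
g_j(\bx)=\sum_{l\in I}a_{l,j}\,y_l\,(\bx_l^\top\bx+1)~.
\]
Applying the three bounds of \eqref{eq:data} to this sum term by term gives, respectively,
\begin{align}
g_j(\bx-\bz)&\leq g_j(\bx)-\eta\gamma A_j &&\text{for all } \bx\in\reals^d~,\label{eq:slope}\\
g_j(\bx_i)&\leq qA_j &&\text{whenever } a_{i,j}=0~,\label{eq:kink}\\
\textstyle\sum_{i\in I}|g_j(\bx_i)|&\leq RA_j~.\label{eq:total}
\end{align}

\subsection{The negative neurons lower the output by at least $2$}

Every $l\in I^-$ has $1\leq-\cn_\btheta(\bx_l)\leq\sum_{j\in J^-}|g_j(\bx_l)|$. Summing over $l\in I^-$ and using \eqref{eq:total}, we get
\begin{equation}\label{eq:mass}
cm\leq R\sum_{j\in J^-}A_j~.
\end{equation}
Now fix $i\in I^+$. For $j\in J^-$ we have $g_j(\bx_i)-qA_j\leq\min\{g_j(\bx_i),0\}$. This is clear if $g_j(\bx_i)\leq0$. Otherwise $\bw_j^\top\bx_i+b_j<0$, so $a_{i,j}=0$ and \eqref{eq:kink} applies. Together with \eqref{eq:slope} and \eqref{eq:eta}, this yields
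\[
g_j(\bx_i-\bz)\leq\min\{g_j(\bx_i),0\}-\frac{2R}{cm}A_j~.
\]
We sum over $j\in J^-$ and use \eqref{eq:mass}:
\begin{equation}\label{eq:drop}
\cn^-(\bx_i-\bz)\leq\sum_{j\in J^-}g_j(\bx_i-\bz)\leq\cn^-(\bx_i)-2~.
\end{equation}

\subsection{The positive neurons cannot compensate}

If $\lambda_i>0$, then $\cn_\btheta(\bx_i)=1$. By \eqref{eq:slope} we have $\cn^+(\bx_i-\bz)\leq\cn^+(\bx_i)$, and adding \eqref{eq:drop} gives $\cn_\btheta(\bx_i-\bz)\leq1-2=-1$.

If $\lambda_i=0$, then $a_{i,j}=0$ for every $j$, so \eqref{eq:slope} and \eqref{eq:kink} give $g_j(\bx_i-\bz)\leq(q-\eta\gamma)A_j\leq0$. Hence $\cn^+(\bx_i-\bz)=0$, and \eqref{eq:drop} gives $\cn_\btheta(\bx_i-\bz)\leq\cn^-(\bx_i)-2\leq-2$. \qed

\section{Discussion}

The proof never determines which examples lie on the margin, and never bounds a multiplier from above. As a result, it does not need the Gram matrix to be diagonally dominant. The first bound in \eqref{eq:data} involves a \emph{signed} sum of correlations, and cancellation in this sum is what allows the larger datasets of Theorem~\ref{thm:random}.

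The argument does need $\bu$ to classify the dataset correctly, since this makes every neuron monotone along $\bu$. For random labels and $m$ much larger than $d$ this fails. The experiments of \citet{vys} suggest that essentially the same attack succeeds there too, and our proof does not explain this.

\appendix

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

A standard Gaussian vector in $\reals^d$ can be written as $\rho\bx$, where $\bx$ is uniform on $\sqrt d\cdot\bbs^{d-1}$, and $\rho\geq0$ is independent of $\bx$ with $\mathbb{E}\rho^2=1$. By Jensen's inequality, $\mathbb{E}\rho^{2r}\geq1$ for all integers $r\geq1$. So for every $\ba\in\reals^d$, the even moments of $\ba^\top\bx$ are at most those of the Gaussian variable $\rho\,\ba^\top\bx$. The odd moments vanish, and therefore $\mathbb{E}\,e^{\ba^\top\bx}\leq e^{\norm{\ba}^2/2}$.

Condition on $\bx_l$. The other inputs are independent, so for $t>0$ and $i\neq l$ the Chernoff bound gives
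\[
\Pr\left[|\bx_l^\top\bx_i|>t\sqrt d\right]\leq2e^{-t^2/2}~,\qquad
\Pr\left[\Big|\sum_{r\neq l}y_r\bx_l^\top\bx_r\Big|>t\sqrt{md}\right]\leq2e^{-t^2/2}~.
\]
Take $t=\sqrt{6\ln d}$. There are $\binom m2+m$ such events, so the probability that any of them occurs is at most $m(m+1)/d^3\leq1/d$. Suppose that none occurs. Since $t\sqrt{md}\leq\frac d2$, we have $\frac d2\leq y_l\bx_l^\top\bu\leq\frac{3d}2$ for all $l\in I$. Hence $\norm{\bu}^2=\sum_ly_l\bx_l^\top\bu\leq\frac32md$, and \eqref{eq:data} holds with
\[
\gamma=\frac d2~,\qquad q=1+\sqrt{6d\ln d}~,\qquad R=d+mq~.
\]
Define $\eta$ by \eqref{eq:eta}. Section~\ref{sec:proof} derives \eqref{eq:flip} for every KKT point from \eqref{eq:data}, \eqref{eq:eta} and the balance of the labels, so \eqref{eq:flip} holds here as well. Finally,
\[
\norm{\bz}=\eta\norm{\bu}\leq\left(\frac{4}{cm}+\frac{6q}{cd}\right)\sqrt{\frac{3md}{2}}
=\co\left(\frac1c\left(\sqrt{d/m}+\sqrt{m\ln d}\right)\right)~,
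\]
as claimed. \qed

\end{document}
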